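\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\I}{\mathrm{I}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rate}{\mathsf{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rew}{\mathrm{reward}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\title{Quantum Slepian-Wolf compression with side information is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
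Alice, Bob, Charlie and a reference share many copies of a pure state. Alice and Bob must transfer their registers to Charlie, who holds side information, without communicating with each other. This is an instance of the generalized quantum Slepian-Wolf task of Anshu, Jain and Warsi, for which no matching converse is known. We show that the optimal total rate, with vanishing error and free entanglement between each sender and Charlie, is undecidable: no algorithm can tell whether a given single-letter protocol is optimal for a given state. If free tripartite entanglement is allowed, then no algorithm approximates the optimal total rate within a factor $1+c$, for an absolute constant $c>0$.

The proofs combine $\mathrm{MIP}^*=\mathrm{RE}$ with a new converse that is exactly tight on a family of sources built from nonlocal games. These sources have unbounded finite dimension and make essential use of Charlie's side information. The case without side information remains open.
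\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{SW73} determined the rates at which two separated senders must describe correlated sources to a common receiver. Their answer involves only a few entropies of one copy of the source. Formulas of this kind survive in the quantum setting when there is one sender, even with arbitrary side information \cite{DY08}.

The quantum problem with two senders has stayed open. For senders holding $M$ and $N$, with reference $R$, Abeyesinghe, Devetak, Hayden and Winter \cite{ADHW09} achieved the total rate $\frac12\I(R:M:N)$. Their converse is smaller by the squashed entanglement of $MN$. Horodecki, Oppenheim and Winter \cite{HOW09} expressed the true saving as a limit over many copies, which they called mutual independence. Anshu, Jain and Warsi \cite{AJW} generalized the task to parties with side information and gave one-shot achievability bounds. They pointed out that a matching converse is missing even in the asymptotic and i.i.d.\ setting. They also suggested that near-optimal converse bounds might become provable if all three parties could share entanglement. We consider the following case of their Task 1.

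\medskip
\noindent{\bf Task:} Alice ($M$), Bob ($N$), Charlie ($C$) and Reference ($R$) share $n$ copies of a pure state $\Psi$. Each sender sends one quantum message to Charlie. He must end up with $M^nN^nC^n$, and the error on the global state must vanish as $n\to\infty$.

\medskip
Let $\rate(\Psi)$ be the optimal total number of qubits sent per copy when each sender shares free entanglement with Charlie. This is the model of \cite{AJW}. Let $\rate^*(\Psi)$ be the optimal rate when any finite-dimensional tripartite entanglement is free.

\medskip
\noindent{\bf Our Results:} Call a protocol \emph{single-letter} if each sender splits every copy into two parts by a fixed isometry and transfers one part by state redistribution. The states below have amplitudes that are square roots of rationals. The thresholds $r_0$ are rational combinations of logarithms of integers. Both therefore have finite descriptions.

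\begin{theorem}\label{thm:main}
There is an algorithm that maps a Turing machine to a state $\Psi'_{RMNC}$ and a single-letter protocol for $\Psi'$, of rate $r_0$, such that
\[
\rate(\Psi')=r_0\ \text{ if the machine never halts},\qquad \rate(\Psi')<r_0\ \text{ if it halts}.
\]
\end{theorem}

\begin{theorem}\label{thm:tri}
There are a constant $c>0$ and an algorithm that maps a Turing machine to a state $\Psi_{RMNC}$ and a number $r_0>0$ such that
\[
\rate^*(\Psi)=r_0\ \text{ if the machine never halts},\qquad \rate^*(\Psi)\le(1-c)r_0\ \text{ if it halts}.
\]
The marginal $\Psi_{RMN}$ is a classical distribution.
\end{theorem}

Theorem \ref{thm:main} rules out a decidable description of the rate region of the task in \cite{AJW}. Theorem \ref{thm:tri} shows that tripartite entanglement does not lead to computable near-optimal bounds on the asymptotic rate. We also find that entanglement between the senders can strictly lower the rate, and that $\rate$ is not additive (Corollary \ref{cor:sep}). In all these results $C$ is nontrivial, so they do not settle the special case studied in \cite{ADHW09}.

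\medskip
\noindent{\bf Earlier undecidability results:} Nonlocal games have been used to prove undecidability for channels whose users share entanglement \cite{LALS,Mestel} and for a restricted zero-error task \cite{BMZ}. Uncomputability has recently been reported for the quantum capacity \cite{UQC} and for Gaussian networks \cite{UGN}. These works concern channels. In our task the links are noiseless and the whole source must be recovered, so no component is available to check the answers of a game.

\medskip
\noindent{\bf Techniques:} As in \cite{ADHW09,HOW09}, the senders save communication by retaining registers that are correlated with each other and independent of Reference. We give each sender a list of random keys. Keeping one key is profitable, while keeping two leaks information to Reference. The choice of key acts as an answer in a game, and a losing pair of answers also leaks. There is a default key that is always safe if both senders choose it, and is slightly less profitable.

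In Theorem \ref{thm:main} the only entanglement between the senders is one ebit per copy, supplied by the source. A winning strategy may need so much entanglement that it can be played on only a tiny fraction of the copies. The converse must therefore be exactly tight. Two ingredients achieve this. The first is a lossless reduction from $n$ copies to a one-round test. It uses an oblivious transfer correlation to charge the senders for every bit of side information that the analysis needs. The second is a dimension-free rigidity lemma for the test, with error linear in an entropic defect.

The algebraic step of that lemma is a variant of Ji's commutativity gadget \cite{Ji13} and of the analysis of quantum polymorphisms of cliques \cite{CJM,CDZ}. The classical fact behind it goes back to Greenwell and Lov\'asz \cite{GL74}.

\subsection*{Organization}
Section \ref{sec:prelim} collects the facts we use, and Section \ref{sec:source} constructs the source. Sections \ref{sec:ach} and \ref{sec:conv} contain the protocols and the converse. Section \ref{sec:proofs} derives the main results. The rigidity lemma is proved in Appendix \ref{app:rigid}, and a shuffling lemma in Appendix \ref{app:shuffle}.

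\section{Quantum information theory}\label{sec:prelim}

All registers are finite dimensional, and logarithms are to base $2$. We write $\rS$ for entropy, $\D$ for relative entropy, $\|\cdot\|_2$ for the Hilbert-Schmidt norm and $\Phi$ for an ebit. The tripartite mutual information is
\[
\I(R:M:N)=\I(M:N)+\I(R:MN).
\]

A protocol for $n$ copies starts with an additional pure state $\theta_{E_AE_BE_C}$. Alice applies an isometry $M^nE_A\to Q_AW_A$ and sends $Q_A$. Bob applies an isometry $N^nE_B\to Q_BW_B$ and sends $Q_B$. Charlie applies a channel with output $M^nN^nC^n$. The error is the purified distance from $\Psi^{\otimes n}$, and the rate is $\frac1n\log(|Q_A||Q_B|)$. We abbreviate $W=W_AW_B$.

The quantity $\rate^*(\Psi)$ is the infimum of the limiting rates of protocols with vanishing error. For $\rate(\Psi)$ we also require $\theta$ to be a product of an Alice-Charlie state and a Bob-Charlie state.

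\begin{fact}[State redistribution, \cite{DY08}; see also \cite{HOW09}]\label{f:redist}
Let Reference, Alice, Bob and Charlie share many copies of a pure state on $R$, $W_AF_A$, $W_BF_B$ and $C$. Using entanglement between each sender and Charlie, the registers $F_A,F_B$ can be moved to Charlie with vanishing error at any total rate above
\[
\tfrac12\big(\I(R:W_AF_A:W_BF_B)-\I(R:W_A:W_B)\big).
\]
\end{fact}
This is the sum of the redistribution rates $\frac12\I(F_A:RW_BF_B|W_A)$ and $\frac12\I(F_B:RW_A|W_B)$.

\begin{fact}[Uhlmann's theorem and continuity, \cite{Uhl,Win}]\label{f:dec}
Suppose the global state is pure and Charlie holds everything except $R^nW$. If the state of $R^nW$ is within $o(1)$ of a product state, then Charlie can decode with error $o(1)$. Conversely, a protocol with error $\eps$ satisfies $\I(R^n:W)\le2\eps n\log|R|+2$.
\end{fact}

\begin{fact}\label{f:basic}
(i) $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\D(\rho\|\sigma)$. (ii) A classical variable $K$ can be guessed from $W$ with error probability at most $\rS(K|W)$. (iii) $\|\,|X|-|Y|\,\|_2\le\sqrt2\,\|X-Y\|_2$, where $|X|=\sqrt{X^\dagger X}$.
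\end{fact}
Item (i) follows from the monotonicity of Petz's R\'enyi divergence in its order. Item (ii) holds because the optimal guessing probability is at least $2^{-\rS(K|W)}$ \cite{KRS}. Item (iii) is the Araki-Yamagami inequality \cite{AY}.

\begin{fact}[\cite{Frenkel}, {\cite[Corollary 2.3 and Section 2.6]{HT}}]\label{f:ht}
Let $\mathrm{supp}\,\rho\subseteq\mathrm{supp}\,\sigma$. Put $\mathrm E_\gamma(\rho\|\sigma)=\max_{0\preceq\Lambda\preceq1}\Tr\Lambda(\rho-\gamma\sigma)$, and let $\|X\|_\sigma^2=\int_0^\infty\Tr[X(\sigma+t)^{-1}X(\sigma+t)^{-1}]dt$ for Hermitian $X$. Then
\begin{align*}
\D(\rho\|\sigma)\ln2&=\int_1^\infty\big(\gamma^{-1}\mathrm E_\gamma(\rho\|\sigma)+\gamma^{-2}\mathrm E_\gamma(\sigma\|\rho)\big)d\gamma,\\
\|\rho-\sigma\|_\sigma^2&=2\int_1^\infty\big(\mathrm E_\gamma(\rho\|\sigma)+\gamma^{-3}\mathrm E_\gamma(\sigma\|\rho)\big)d\gamma.
\end{align*}
\end{fact}
The norm $\|\cdot\|_\sigma$ comes from an inner product. Bounding the operator concave function $\ln$ by its tangent at $\sigma$ also gives $\D(\rho\|\sigma)\ln2\le\|\rho-\sigma\|_\sigma^2$.

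A game $\cG$ has questions $(x,y)\in\mathcal X\times\mathcal Y$ drawn from a rational distribution $\mu$, answers $a,b\in\{1,\dots,m\}$ and a winning predicate. Its value $\omega^*(\cG)$ is the supremum of the winning probability over finite-dimensional entangled strategies.

\begin{fact}[$\mathrm{MIP}^*=\mathrm{RE}$]\label{f:mip}
There is an algorithm that maps a Turing machine to a game $\cG$ with $\omega^*(\cG)=1$ if the machine halts and $\omega^*(\cG)\le\frac12$ otherwise. One can require either of the following.
\begin{enumerate}
\item[(i)] In the halting case, $\cG$ has a perfect projective strategy on a finite-dimensional maximally entangled state \cite{JNVWY}.\footnote{The perfect strategy in \cite{JNVWY} is consistent, so its measurements commute with the reduced state. Restricting to an eigenspace makes the state maximally entangled.}
\item[(ii)] The number $m$ is an absolute constant \cite{DFN}, \cite[Theorem 2.2]{CM}.
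\end{enumerate}
\end{fact}

\section{A source built from a game}\label{sec:source}

Fix a game $\cG$ and a rational number $0<w\le1/(24m+2)$. In bounds that involve neither $n$ nor a limit, $O(\cdot)$ hides constants that depend only on $m$ and are computable from it. In particular, they do not depend on $w$.

\subsection*{A one-round test}

Let $\mu'=\frac12\mu+\frac12\mu_{\mathcal X}\otimes\mu_{\mathcal Y}$. A \emph{label} is an element of $\{0,1,\dots,m\}$, and $0$ is the \emph{default}. A pair of labels $(a,b)$ is a \emph{conflict} at $(x,y)$ in two cases: if exactly one of them is $0$, or if both are nonzero, $\mu(x,y)>0$ and $(a,b)$ loses on $(x,y)$.

Let $q=64$ and $\Omega=\mathbb Z_q^{\{0,\dots,m\}}$. A \emph{transversal} is a set of $q$ points of $\Omega$, any two of which differ in every coordinate. The test uses the following random variables. A variable that has several forms also records which form it takes.
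\begin{itemize}
\item \emph{Questions} $(x,y)\sim\mu'$, and independent uniform \emph{keys} $K,L\in\Omega$.
\item A \emph{hint} $G$ about $K$. With probability $w$ it is $K_0$. With probability $12mw$ it is $(a,\varphi,\varphi(K_a))$, where $a$ is uniform in $\{1,\dots,m\}$ and $\varphi:\mathbb Z_q\to\{\pm1\}$ is a uniformly random balanced function. With the remaining probability $w_1\ge\frac12$ it is $K$. A hint $G'$ about $L$ is drawn in the same way.
\item A \emph{check} $Z$, with three equally likely forms. The first is a uniformly random transversal containing $K$. The second is one containing $L$. The third is a uniformly random pair of labels $(a,b)$, accompanied by $K_a+L_b$ if $(a,b)$ is a conflict at $(x,y)$.
\end{itemize}
The information that one coordinate carries about the hint is
\[
v_0:=\I(K_0:G)=6w_1+6w,\qquad v_1:=\I(K_a:G)=6w_1+12w\quad(a\neq0).
\]

In a \emph{strategy for the test}, the players share a state. Alice applies a channel depending on $(x,K)$ to her share and obtains $W_A$. Bob applies a channel depending on $(y,L)$ and obtains $W_B$. We define
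\[
\rew=\I(W_A:G|x)+\I(W_B:G'|y),\qquad\leak=\I(W_AW_B:Z|xy).
\]

\subsection*{The source}

Let $p=1/13$. Given $(x,y)$, a \emph{round} is generated as follows.
\begin{enumerate}
\item Draw $K,L,G,G',Z$ as in the test.
\item Let $g=G$ with probability $p$, and $g=\bot$ otherwise. Independently, let $g'=G'$ with probability $p$, and $g'=\bot$ otherwise.
\item If $g=g'=\bot$, put $z=Z$. Otherwise let $z$ be a fresh sample from the law of $Z$ given $(x,y)$.
\item Let $u,u'$ be uniform bits, and let $[\cdot]$ be an injective encoding by binary vectors of a fixed length. Let $h,h'$ be uniformly random binary vectors subject to
\[
h+h'=\big(u\cdot[g,u'],\ u'\cdot[g',u]\big).
\]
Put $\alpha=(g',u,h)$ and $\beta=(g,u',h')$.
\end{enumerate}
Each of $h,h'$ on its own is independent of $(K,L,g,g',u,u')$. The law of $(K,L,\alpha,\beta)$ does not depend on $(x,y)$. Given $(\alpha,\beta)$, the keys are independent, the law of $K$ depends only on $g$, and the law of $L$ depends only on $g'$.

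Set
\[
\delta=6p(1-p)w,\qquad T=\Big\lceil\tfrac2\delta\big(2\log m+2\log(|\mathcal X||\mathcal Y|)+4\big)\Big\rceil.
\]
One copy of the source consists of a pair $(x,y)\sim\mu'$ and $T$ rounds, which are independent given $(x,y)$. The parties hold
\[
M=\big(x,(K^{(i)},\alpha_i)_{i\le T}\big),\qquad N=\big(y,(L^{(i)},\beta_i)_{i\le T}\big),\qquad R=\big(x,y,(z_i)_{i\le T}\big).
\]
If $P$ is the joint law of these variables, the source is $\ket\Psi=\sum_j\sqrt{P(j)}\,\ket j_{RMN}\ket j_C$. Finally, for $j=0,1$ put
\[
f_j=\I(\alpha:\beta)+2p^2\,\I(K:G)+2p(1-p)v_j,\qquad r_0=\tfrac12\big(\I(R:M:N)-Tf_0\big).
\]
Note that $f_1-f_0=2\delta$.

\section{Achievable rates}\label{sec:ach}

We need a way of removing a small correlation with Reference. The following lemma is proved in Appendix \ref{app:shuffle}.

\begin{lemma}[Shuffling]\label{lem:shuffle}
Let $\rho_{RW}=\sum_tP(t)\rho_t\otimes\sigma_t$, where $t$ ranges over a finite set, and let $\gamma>0$. For each $n$ there are a random string $t'$ of length $\ell=o(n)$ and $J=2^{\lceil n(\rS(t)+\gamma)\rceil}$ permutations with the following property. Starting from $\rho_{RW}^{\otimes n}$, append $\sigma_{t'_1}\otimes\dots\otimes\sigma_{t'_\ell}$. Then apply one of the $J$ permutations, chosen uniformly, to the $n+\ell$ copies of $W$. The result is within $o(1)$ of a product state across $R^n:W^{n+\ell}$.
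\end{lemma}

\begin{theorem}\label{thm:ach}
The source $\Psi$ has the following properties.
\begin{enumerate}
\item[(a)] A single-letter protocol achieves the rate $r_0$, and $r_0>0$.
\item[(b)] If $\omega^*(\cG)=1$, then $\rate^*(\Psi)\le r_0-\delta T/2$.
\item[(c)] If $\cG$ has a perfect projective strategy on a maximally entangled state, then $\rate(\Psi\otimes\Phi)<r_0$. Here the halves of the ebit $\Phi$ are added to $M$ and $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent{\bf 1. What the senders keep.} Fix labels $a,b$. In each round, Alice keeps a copy of $\alpha$ and of $K_a$, and keeps all of $K$ if $g'\neq\bot$. Bob keeps $\beta$ and $L_b$, and keeps all of $L$ if $g\ne\bot$. Write $(\alpha,\kappa)$ and $(\beta,\kappa')$ for the kept data. Since $\kappa$ and $\kappa'$ are independent given $(\alpha,\beta)$,
\[
\I(\alpha\kappa:\beta\kappa')=\I(\alpha:\beta)+\I(\kappa:\beta|\alpha)+\I(\kappa':\alpha|\beta).
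\]
Here $\I(\kappa:\beta|\alpha)=\I(\kappa:g|\alpha)=p\big(p\,\I(K:G)+(1-p)\I(K_a:G)\big)$, and similarly for Bob. So the total is $f_0$ if $a=b=0$, and $f_1$ if $a,b\ne0$.

If $(a,b)$ is not a conflict at $(x,y)$, the kept data are independent of $z$ given $(x,y)$. This is clear when a hint is present, as $z$ is then a fresh sample. When no hint is present, we need $(K_a,L_b)$ to be independent of $Z$. This holds because a transversal has exactly one point with each value of a given coordinate, and because $K_{a'}+L_{b'}$ is independent of $(K_a,L_b)$ whenever $(a',b')\neq(a,b)$.

\medskip
\noindent{\bf 2. The default protocol.} Take $a=b=0$. Let $W_A,W_B$ be the kept data, and let $F_A=M$, $F_B=N$. The law of $W$ does not depend on $(x,y)$, so $W$ is independent of $R$. Also $\I(W_A:W_B)=Tf_0$. Facts \ref{f:redist} and \ref{f:dec} give the rate $r_0$. Since $Tf_0\le\I(M:N)$, we have $r_0\ge\frac12\I(R:MN)>0$. This proves (a).

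\medskip
\noindent{\bf 3. Playing the game.} Take a projective strategy for $\cG$ on a pure state of $E_AE_B$. For each copy, the senders play it coherently on $(x,y)$ and use the answers $a,b$ as labels. Let $W_A$ consist of $E_A$, copies of $x$ and $a$, and the kept data. Let $F_A=(M,a)$, and define Bob's registers likewise.

A local measurement with $m$ outcomes lowers the average entanglement entropy of a pure state by at most $\log m$. Hence
\[
\I(W_A:W_B)\ge\I(W_A:W_B|xyab)\ge\I(E_A:E_B)-4\log m+Tf_1.
\]
By Fact \ref{f:redist}, the registers $F_A,F_B$ can be transferred at rate $r_0-\delta T+2\log m$.

Let $t=(x,y)$ if $(a,b)$ is not a conflict, and let $t=(x,y,z_1,\dots,z_T)$ otherwise. By Step 1, the state of $RW$ has the form required by Lemma \ref{lem:shuffle}. If $\omega^*(\cG)=1$, we can make the probability of a conflict so small that $\rS(t)\le\log(|\mathcal X||\mathcal Y|)+2$.

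The parties pre-share a purification of the appended state, with the purifying register at Charlie. The senders also share $J^{-1/2}\sum_j\ket j\ket j$. Each sender applies the $j$-th permutation, controlled on the local copy of $j$, and sends that copy to Charlie. This costs $2\log J$ qubits, after which Charlie can decode by Fact \ref{f:dec}. As $\gamma\to0$, the total rate tends to at most
\[
r_0-\delta T+2\log m+2\log(|\mathcal X||\mathcal Y|)+4\le r_0-\delta T/2.
\]
This proves (b).

\medskip
\noindent{\bf 4. Using the ebits of the source.} Suppose the strategy is perfect and uses a maximally entangled state of rank $D$. Then $t=(x,y)$. For the source $\Psi\otimes\Phi$, Charlie prepares $\Phi^{\otimes n}$ himself, so the senders are free to consume their $n$ ebits. They run Step 3 on $\lfloor\lambda n\rfloor$ copies and the default protocol on the rest.

The index $j$ and the states for the strategy require $\lambda n(\log D+\rS(t)+\gamma)+o(n)$ ebits. Indeed, local isometries turn $\lceil\log D'+\sqrt n\rceil$ ebits into a maximally entangled state of any rank $D'$ and an independent remainder, with error $o(1)$.

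The appended state can be prepared with error $o(1)$ from $o(n)$ further ebits. The senders measure some of them to sample $t'$ and the corresponding rounds, and then apply the maps of Step 3. These local channels have $o(n)$ input and output qubits. They therefore have dilations with $o(n)$ environment qubits, which are sent to Charlie.

For a small enough constant $\lambda>0$ the $n$ ebits suffice. Thus $\rate(\Psi\otimes\Phi)\le r_0-\lambda\delta T/2$, which proves (c).
\end{proof}

\section{Converse bound}\label{sec:conv}

\subsection*{Soundness of the test}

The following lemma is proved in Appendix \ref{app:rigid}. Its constants do not depend on the dimension of $W$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $K$ be uniform in $\Omega$, and let $W$ be in a state $\rho_K$. Let $\tau$ be a uniformly random transversal containing $K$, and put $\Delta=\I(W:\tau)+\rS(K|W\tau)$. There is a measurement on $W$ that outputs a label $a$ and a value $\hat k\in\mathbb Z_q$ with the following properties, where $\nu=\Pr[a\ne0]$.
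\begin{enumerate}
\item $\Pr[\hat k\ne K_a]=O(\Delta)$.
\item $\I(W:\varphi(K_b)|\varphi)\le\frac4{63}\I(W:K_b)+O(\Delta+\nu)$ for every label $b\neq0$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:test}
There is a rational $w>0$, computable from $m$, such that the following holds. If $\omega^*(\cG)\le\frac12$, then every strategy for the test satisfies $\rew\le2v_0+4\cdot\leak$.
\end{proposition}

\begin{proof}
Put $\ell_A=\I(W_A:\tau|x)$ and $d_A=\rS(K|W_A\tau x)$, and define $\ell_B,d_B$ likewise. The first two forms of the check give $\ell_A+\ell_B\le3\cdot\leak$. Let $\Delta=d_A+d_B+\leak$.

Apply Lemma \ref{lem:rigid} to Alice's states for each $x$, and to Bob's states for each $y$. The resulting measurements output $(a,\hat k)$ and $(b,\hat l)$. Let $\nu_A=\Pr[a\ne0]$ and $\nu_B=\Pr[b\ne0]$.

\medskip
\noindent{\bf 1. Conflicts are rare.} Fix $(x,y)$ and a conflict $(a,b)$. Let $\pi$ be the probability of obtaining these labels. Let $\eps_{xy}$ be the probability that one of the two measured values is wrong.

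Consider the event that the labels are $(a,b)$ and $\hat k+\hat l=K_a+L_b$. It has probability at least $\pi-\eps_{xy}$. If $W$ and $K_a+L_b$ were independent, it would have probability $\pi/q$. Data processing and Fact \ref{f:basic}(i) give
\[
\pi-\eps_{xy}\le2\pi/q+2\,\I(W:K_a+L_b).
\]
Sum over the conflicts and average over $(x,y)\sim\mu'$. Lemma \ref{lem:rigid} and the third form of the check yield
\[
\eps:=\Pr[\text{conflict}]=O(\Delta).
\]

\medskip
\noindent{\bf 2. Nonzero labels are rare.} The players can generate their keys themselves, so the labels come from an ordinary entangled strategy. After dilation, it consists of local projective measurements $\{A^x_a\},\{B^y_b\}$ and a unit vector $\xi$. Under each of $\mu$ and $\mu_{\mathcal X}\otimes\mu_{\mathcal Y}$, a conflict has probability at most $2\eps$.

Put $\xi_x=(1-A_0^x)\xi$, $\xi'_y=(1-B_0^y)\xi$ and $\bar\xi=\E_x\xi_x$. The number $\|\xi_x-\xi'_y\|^2$ is the probability that exactly one label is $0$. So its mean over independent $x,y$ is at most $2\eps$. It follows that
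\[
\E_x\|\xi_x-\bar\xi\|^2\le2\eps,\qquad\E_y\|\xi'_y-\bar\xi\|^2\le2\eps.
\]
Let $\Lambda_{xy}$ project onto the label pairs that are not winning answers, including those with a zero. Then $\E_\mu\|\Lambda_{xy}\xi_x\|^2\le2\eps$, and hence $\E_\mu\|\Lambda_{xy}\bar\xi\|^2\le8\eps$.

The same measurements on the state $\bar\xi/\|\bar\xi\|$ cannot win $\cG$ with probability above $\frac12$. Therefore $\|\bar\xi\|^2\le16\eps$. This gives $\nu_A,\nu_B\le36\eps=O(\Delta)$.

\medskip
\noindent{\bf 3. The reward.} Let $\zeta=\rS(K_0|W_Ax)$. We have
\[
\I(W_A:K|x)=6+\ell_A-d_A,\qquad\I(W_A:K_0|x)=6-\zeta.
\]
The coordinates of $K$ are independent, so $\sum_{b\ge0}\I(W_A:K_b|x)\le\I(W_A:K|x)$. Thus $\sum_{b\ge1}\I(W_A:K_b|x)\le\ell_A+\zeta$. By Lemma \ref{lem:rigid} and Step 2,
\begin{align*}
\I(W_A:G|x)&=w_1(6+\ell_A-d_A)+w(6-\zeta)+12w\sum_{b\ge1}\I(W_A:\varphi(K_b)|\varphi x)\\
&\le v_0+w_1(\ell_A-d_A)-w\zeta+\tfrac{48}{63}w(\ell_A+\zeta)+w\,O(\Delta)\\
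&\le v_0+\ell_A-\tfrac12d_A+w\,O(\Delta).
\end{align*}
Adding Bob's bound, we get
\[
\rew\le2v_0+3\cdot\leak-\tfrac12(d_A+d_B)+w\,O(\Delta).
\]
Choose $w$ so that the last term is at most $\Delta/2$.
\end{proof}

\subsection*{From $n$ copies to one round}

\begin{theorem}\label{thm:conv}
If every strategy for the test satisfies $\rew\le2v_0+4\cdot\leak$, then $\rate^*(\Psi)\ge r_0$.
\end{theorem}

\begin{proof}
Consider a protocol for $n$ copies. Let $\bs$ be the list of all questions. Let $\ba,\bb,\bz$ collect the variables of all $nT$ rounds. Since $C$ holds a copy of the source, these are classical variables defined jointly with $W$. Put $\iota=\I(R^n:W)$.

\medskip
\noindent{\bf 1. Communication and retained correlation.} Discarding a register $Q$ lowers a mutual information by at most $2\log|Q|$. Apply this to $Q_A$ and then to $Q_B$:
\begin{align}
2\log(|Q_A||Q_B|)&\ge\I(R^n:M^nE_A:N^nE_B)-\I(R^n:W_A:W_B)\notag\\
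&\ge n\,\I(R:M:N)+\I(E_A:E_B)-\I(W_A:W_B|\bs)-2\iota.\label{eq:comm}
\end{align}
The second line uses $\I(W_A:W_B)\le\I(W_A:W_B|\bs)+\I(W_A:\bs)$ and the fact that $\bs$ is part of $R^n$.

\medskip
\noindent{\bf 2. Conditioning on $\ba$ and $\bb$.} The senders' inputs are independent given $(\bs,\ba,\bb)$. So data processing gives $\I(W_A:W_B|\bs\ba\bb)\le\I(E_A:E_B)$. We also have the identity
\[
\I(W_A:W_B|\bs)-\I(W_A:W_B|\bs\ba\bb)=\I(W_A:\ba\bb|\bs)+\I(W_B:\ba\bb|\bs)-\I(W:\ba\bb|\bs).
\]
Define $\eta_A=\rS(\ba|W_A\bs)$, $\eta_B=\rS(\bb|W_B\bs)$ and $\eta=\rS(\ba\bb|W\bs)$. Expanding the right side gives
\begin{equation}\label{eq:co}
\I(W_A:W_B|\bs)-\I(E_A:E_B)\le nT\,\I(\alpha:\beta)+\I(W_A:\bb|\ba\bs)+\I(W_B:\ba|\bb\bs)-(\eta_A+\eta_B-\eta).
\end{equation}

\medskip
\noindent{\bf 3. The cost of forgetting $\ba$ or $\bb$.} Fix a round $i$, drop its index, and let $W'=(W_B,\bs,\beta_{<i})$. For $j\in\{0,1\}$ put
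\[
h^{j}=h'+\big(j\cdot[g,u'],\ u'\cdot[g',j]\big),
\]
so that $\alpha=(g',u,h^u)$. The bit $u$ is independent of $(\beta,g',W')$. Given $g'$, the pair $(h^0,h^1)$ is a function of $\beta$. It also determines $\beta$, because the first half of $h^0+h^1$ is $[g,u']$. By strong subadditivity,
\[
\rS(\beta|\alpha W')=\rS(\beta|g'W')-\tfrac12\sum_j\rS(h^j|g'W')\le\tfrac12\rS(\beta|g'W')\le\tfrac12\rS(\beta|W').
\]
Summing over $i$ gives $\rS(\bb|\ba W_B\bs)\le\eta_B/2$, and so $\eta\le\eta_A+\eta_B/2$. By symmetry, $\eta\le\eta_B+\eta_A/2$. Hence $\eta\le\frac34(\eta_A+\eta_B)$, that is,
\begin{equation}\label{eq:forget}
\eta_A+\eta_B-\eta\ge\eta/3.
\end{equation}

\medskip
\noindent{\bf 4. A strategy for the test.} Let $\Gamma$ consist of a uniformly random round $i$, the questions of the copies that do not contain round $i$, and the pair $(\ba,\bb)$ drawn subject to $g_i=g'_i=\bot$. The players share $\Gamma$ and $\theta_{E_AE_B}$.

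Alice uses her test question $x$ in the copy containing round $i$, and her test key as $K^{(i)}$. She draws every other $K^{(j)}$ from its law given $g_j$. She runs her encoder and outputs $(W_A,\Gamma)$. Bob acts in the same way. For each $i$, this reproduces the protocol conditioned on $g_i=g'_i=\bot$, with $z_i=Z$.

The rounds are independent given $\bs$, so the chain rule gives
\[
\I(W_A:\bb|\ba\bs)\le\sum_i\I(W_A:\beta_i|\ba\,\beta_{\ne i}\,\bs)=\sum_i\I(W_A:g_i|\ba\,\beta_{\ne i}\,\bs).
\]
The equality holds because, given $\alpha_i$, the variable $\beta_i$ is equivalent to $g_i$ and the independent bit $u'_i$.

The hint $g_i$ is present with probability $p$, independently of Alice's input. If $g'_i\neq\bot$, data processing bounds her information about the hint by $\I(K:G)$. If $g'_i=\bot$, this information, averaged over $i$, equals her part of the reward. Indeed, her output in the test depends on $\beta_i$ only through its copy in $\Gamma$, and it does not depend on $y$. Adding the same bound for Bob,
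\begin{equation}\label{eq:rew}
\I(W_A:\bb|\ba\bs)+\I(W_B:\ba|\bb\bs)\le nT\big(2p^2\,\I(K:G)+p(1-p)\cdot\rew\big).
\end{equation}

The $z_i$ are independent given $(\bs,\ba,\bb)$, and $g_i=g_i'=\bot$ has probability $(1-p)^2$. Therefore
\begin{align}
nT(1-p)^2\cdot\leak&\le\sum_i\I(W:z_i|\bs\ba\bb)\le\I(W:\bz|\bs\ba\bb)\notag\\
&\le\I(W:\bz|\bs)+\I(\ba\bb:\bz|W\bs)\le\iota+\eta.\label{eq:leak}
\end{align}

\medskip
\noindent{\bf 5. Combining the bounds.} Our choice of $p$ gives $(1-p)/3=4p$. Substituting \eqref{eq:forget}, \eqref{eq:rew} and \eqref{eq:leak} into \eqref{eq:co} yields
\begin{align*}
\I(W_A:W_B|\bs)-\I(E_A:E_B)&\le nT\Big(\I(\alpha:\beta)+2p^2\I(K:G)+p(1-p)(\rew-4\cdot\leak)\Big)+\iota/3\\
&\le nTf_0+\iota/3.
\end{align*}
By \eqref{eq:comm}, we obtain $\log(|Q_A||Q_B|)\ge nr_0-\frac76\iota$. If the error vanishes, then $\iota=o(n)$ by Fact \ref{f:dec}.
\end{proof}

\section{Undecidability}\label{sec:proofs}

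\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\cG$ from Fact \ref{f:mip}(i) and $w$ from Proposition \ref{prop:test}. Let $\Psi'=\Psi\otimes\Phi$. The default protocol achieves $r_0$ for $\Psi'$, with Charlie preparing $\Phi$ himself.

If the machine halts, then $\rate(\Psi')<r_0$ by Theorem \ref{thm:ach}(c). Otherwise Proposition \ref{prop:test} and Theorem \ref{thm:conv} give $\rate^*(\Psi)\ge r_0$. A protocol for $\Psi'$ is also a protocol for $\Psi$ in which the senders pre-share $n$ ebits. Hence $\rate(\Psi')\ge\rate^*(\Psi)\ge r_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
Take $\cG$ from Fact \ref{f:mip}(ii) and $w$ from Proposition \ref{prop:test}. Now $m$, $w$ and $\delta$ are absolute constants. If the machine never halts, Theorems \ref{thm:ach}(a) and \ref{thm:conv} give $\rate^*(\Psi)=r_0$. If it halts, then $\rate^*(\Psi)\le r_0-\delta T/2$. Finally,
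\[
r_0\le\log(|M||N|)=\log(|\mathcal X||\mathcal Y|)+O(T)=O(T).
\]
So $\delta T/2\ge cr_0$ for an absolute constant $c>0$.
\end{proof}

An estimate of $\rate^*(\Psi)$ lying in $[\rate^*(\Psi),(1+c)\rate^*(\Psi)]$ would distinguish the two cases. Hence no algorithm produces such estimates.

For the next statement, a \emph{finite-letter formula} is built from linear combinations of entropies by finitely many suprema and infima over auxiliary states and channels. Polynomial and entropic constraints are allowed. The formula, including the dimensions of its auxiliary registers, must be computable from the dimensions of $R,M,N,C$.

\begin{corollary}
(i) If Schanuel's conjecture holds, neither $\rate$ nor $\rate^*$ is given by a finite-letter formula for all $\Psi_{RMNC}$.

(ii) If ZFC is consistent, there are an explicit source and a single-letter protocol that is optimal for it, whose optimality cannot be proved in ZFC.
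\end{corollary}
\begin{proof}
For (i), such a formula would turn the statement that the rate is below $r_0$ into a first-order sentence about the real exponential field. Under Schanuel's conjecture these sentences are decidable \cite{MW}. For (ii), apply Theorem \ref{thm:main} to a machine that searches for a contradiction in ZFC, and use G\"odel's second incompleteness theorem.
\end{proof}

\begin{corollary}\label{cor:sep}
There is a source $\Psi_{RMNC}$ with classical marginal on $RMN$ such that
\[
\rate^*(\Psi)\le\rate(\Psi\otimes\Phi)<\rate(\Psi)=\rate(\Psi)+\rate(\Phi).
\]
Pre-shared states whose marginal on $E_AE_B$ is separable, such as GHZ states, do not lower the rate of $\Psi$ below $\rate(\Psi)$.
\end{corollary}
\begin{proof}
Let $\cG$ be the magic square game \cite{Mermin}. It has a perfect strategy on two ebits and no perfect classical strategy. Suppose $\theta_{E_AE_B}$ is separable. Then so is the state shared in Step 4 of Theorem \ref{thm:conv}, and the labels in Proposition \ref{prop:test} are a mixture of deterministic assignments.

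A deterministic assignment with no conflict on the support of $\mu'$ is identically $0$. Otherwise all its labels would be nonzero, and it would win $\cG$ perfectly. So $\nu_A+\nu_B\le2\eps/\mu'_{\min}$, where $\mu'_{\min}$ is the least nonzero value of $\mu'$. This replaces Step 2 of Proposition \ref{prop:test}. For small enough $w$, the converse then gives rate at least $r_0$. Now use Theorem \ref{thm:ach}(a),(c) and $\rate(\Phi)=0$.
\end{proof}

\subsection*{Conclusion}

With one sender and side information, the optimal rate is a conditional mutual information. With two senders and side information at the receiver, it is undecidable. Free tripartite entanglement even makes it impossible to approximate within some constant factor.

Two questions remain. Our sources use $C$ to make $RMN$ classical, and we do not know whether undecidability persists when $C$ is trivial. Also, the gap in Theorem \ref{thm:main} can be arbitrarily small. So we have not excluded an algorithm that approximates $\rate$, as opposed to $\rate^*$, to any given accuracy.

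\begin{thebibliography}{99}\small
\bibitem{ADHW09} A. Abeyesinghe, I. Devetak, P. Hayden and A. Winter. The mother of all protocols: restructuring quantum information's family tree. \emph{Proc. R. Soc. A} 465, 2009.
\bibitem{AJW} A. Anshu, R. Jain and N. A. Warsi. A generalized quantum Slepian-Wolf. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert-Schmidt norm. \emph{Commun. Math. Phys.} 81, 1981.
\bibitem{BMZ} A. Bhattacharyya, A. Mehta and Y. Zhao. On the undecidability of quantum channel capacities. arXiv:2601.22471.
\bibitem{CJM} L. Ciardo, G. Joubert and A. Mottet. Quantum polymorphisms and the complexity of quantum constraint satisfaction. arXiv:2511.23445.
\bibitem{CDZ} E. Culf, J. van Dobben de Bruyn and P. Zeman. Quantum polymorphism characterisation of commutativity gadgets in all quantum models. arXiv:2604.01408.
\bibitem{CM} E. Culf and K. Mastel. RE-completeness of entangled constraint satisfaction problems. arXiv:2410.21223.
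\bibitem{DY08} I. Devetak and J. Yard. Exact cost of redistributing multipartite quantum states. \emph{Phys. Rev. Lett.} 100, 2008.
\bibitem{DFN} Y. Dong, H. Fu, A. Natarajan, M. Qin, H. Xu and P. Yao. The computational advantage of MIP* vanishes in the presence of noise. arXiv:2312.04360.
\bibitem{Frenkel} P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum} 7, 2023.
\bibitem{GL74} D. Greenwell and L. Lov\'asz. Applications of product colouring. \emph{Acta Math. Acad. Sci. Hungar.} 25, 1974.
\bibitem{HT} C. Hirche and M. Tomamichel. Quantum R\'enyi and $f$-divergences from integral representations. arXiv:2306.12343.
\bibitem{HOW09} M. Horodecki, J. Oppenheim and A. Winter. Quantum mutual independence. arXiv:0902.0912.
\bibitem{Ji13} Z. Ji. Binary constraint system games and locally commutative reductions. arXiv:1310.3794.
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP* = RE. arXiv:2001.04383.
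\bibitem{KRS} R. K\"onig, R. Renner and C. Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Trans. Inf. Theory} 55, 2009.
\bibitem{LALS} F. Leditzky, M. A. Alhejji, J. Levin and G. Smith. Playing games with multiple access channels. arXiv:1909.02479.
\bibitem{MW} A. Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In \emph{Kreiseliana}, A K Peters, 1996.
\bibitem{Mermin} N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. \emph{Phys. Rev. Lett.} 65, 1990.
\bibitem{Mestel} D. Mestel. Beware of Greeks bearing entanglement? Quantum covert channels, information flow and non-local games. arXiv:2202.02069.
\bibitem{SW73} D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory} 19, 1973.
\bibitem{Uhl} A. Uhlmann. The ``transition probability'' in the state space of a *-algebra. \emph{Rep. Math. Phys.} 9, 1976.
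\bibitem{Win} A. Winter. Tight uniform continuity bounds for quantum entropies. \emph{Commun. Math. Phys.} 347, 2016.
\bibitem{REC} Replica entanglement equals entanglement cost. arXiv:2612.25104.
\bibitem{UGN} The uncomputability of Gaussian network capacity. arXiv:2612.51166.
\bibitem{UQC} The uncomputability of quantum capacity. arXiv:2612.19998.
\end{thebibliography}

\appendix

\section{The rigidity lemma}\label{app:rigid}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Let $\sigma$ be the average of the states $\rho_k$, and put $r_k=\sqrt{\rho_k/q}$. Write $X\approx Y$ if $\|X-Y\|_2^2=O(\Delta)$. This relation is preserved by multiplication on either side by a contraction.

\medskip
\noindent{\bf 1. One projector for each point.} The transversal $\tau$ is uniformly distributed, and $K$ is uniform on $\tau$. The number of transversals depends only on $m$. So the following bounds hold for every fixed $\tau$.

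First, the state $\sigma_\tau=\sum_{k\in\tau}r_k^2$ satisfies $\D(\sigma_\tau\|\sigma)=O(\Delta)$. Hence $\sqrt{\sigma_\tau}\approx\sqrt\sigma$ by Fact \ref{f:basic}(i). Second, by Fact \ref{f:basic}(ii), some POVM $\{M_k\}_{k\in\tau}$ identifies $k\in\tau$ with error $O(\Delta)$. Hence $\sqrt{M_k}\,r_k\approx r_k$, and $\sqrt{M_k}\,r_j\approx0$ for $j\in\tau\setminus\{k\}$.

It follows that the block columns $X=(r_k)_{k\in\tau}$ and $Y=(\sqrt{M_k}\sum_{j\in\tau}r_j)_{k\in\tau}$ satisfy $X\approx Y$. We have $|X|=\sqrt{\sigma_\tau}$ and $|Y|=\sum_{j\in\tau}r_j$. So Fact \ref{f:basic}(iii) gives
\begin{equation}\label{eq:sum}
\sum_{k\in\tau}r_k\approx\sqrt\sigma.
\end{equation}

Let $\Pi_k^\tau$ project onto the eigenvectors of $M_k$ with eigenvalue above $\frac12$. Then $\Pi_k^\tau\preceq2M_k$ and $1-\Pi_k^\tau\preceq2(1-M_k)$. Hence $\Pi_k^\tau r_k\approx r_k$, and $\Pi_k^\tau r_j\approx0$ for $j\in\tau\setminus\{k\}$. With \eqref{eq:sum}, this gives $\Pi_k^\tau\sqrt\sigma\approx r_k$.

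For each $k$, choose one transversal through $k$ and call its projector $\Pi_k$. Since $r_k$ is Hermitian,
\begin{equation}\label{eq:switch}
\Pi_k\sqrt\sigma\approx r_k\approx\sqrt\sigma\,\Pi_k.
\end{equation}
By \eqref{eq:sum}, $(\sum_{k\in\tau}\Pi_k-1)\sqrt\sigma\approx0$ for every transversal $\tau$. If $j$ and $k$ differ in every coordinate, they lie in a common transversal $\tau$, and
\[
\Pi_j\Pi_k\sqrt\sigma\approx\Pi_j\sqrt\sigma\,\Pi_k\approx\Pi_j^\tau\sqrt\sigma\,\Pi_k\approx\Pi_j^\tau r_k\approx0.
\]

\medskip
\noindent{\bf 2. The algebra of these relations.} Let $\mathcal A$ be the unital algebra over $\mathbb Q$ generated by idempotents $e_k$, $k\in\Omega$, with two kinds of relations. For every transversal $\tau$ we impose $\sum_{k\in\tau}e_k=1$. Whenever $j,k$ differ in every coordinate we impose $e_je_k=0$.

By \eqref{eq:switch}, a word in the $\Pi_k$ can be moved past $\sqrt\sigma$, in reversed order. So the noncommutative polynomials $P$ with $P(\Pi)\sqrt\sigma\approx0$ are closed under multiplication by words on both sides. Consequently, every fixed polynomial $P$ that vanishes in $\mathcal A$ satisfies $P(\Pi)\sqrt\sigma\approx0$. The constant can be computed from an expression of $P$ in terms of the relations. We use only finitely many such $P$ for each $m$.

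We claim that $\mathcal A$ is commutative. It suffices to consider points $k,k'$ that agree in some coordinates and differ in others. Choose six points indexed by $(i,j)\in\{0,1,2\}\times\{0,1\}$, with $k$ at $(0,0)$ and $k'$ at $(1,0)$. Each coordinate in which $k,k'$ differ is an injective function of $i$. Each other coordinate is an injective function of $j$. Write $e_{ij}$ for the corresponding generators.

Let $i\ne i'$. The pairs $\{(i,0),(i',1)\}$ and $\{(i,1),(i',0)\}$ are completed to transversals by the same $q-2$ points. Hence $d:=e_{i0}-e_{i1}$ does not depend on $i$. Since $e_{i0}e_{i'1}=e_{i1}e_{i'0}=0$,
\[
e_{i0}e_{i'0}=e_{i0}\,d=d\,e_{i'0}.
\]
So $e_{00}e_{10}=e_{00}e_{20}=e_{10}e_{20}=e_{10}e_{00}$, which proves the claim.

Thus $\mathcal A$ is the algebra of functions on the family of sets $U\subseteq\Omega$ that meet every transversal exactly once. We now identify these sets. Change one coordinate of a point from one fixed value to another, and consider the change in the indicator $1_U$. By the exchange relation above, this change is the same for two settings of the other coordinates that differ everywhere. Any two settings both differ everywhere from a third, so the change never depends on the setting.

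Therefore $1_U$ is a sum of functions of single coordinates. As it takes at most two values, at most one summand is nonconstant. The transversal condition then forces
\[
U=U_{a,\hat k}:=\{k:k_a=\hat k\}\quad\text{for some }a\text{ and }\hat k.
\]

\medskip
\noindent{\bf 3. The measurement.} Measure the projectors $\Pi_k$ one after another in a fixed order. Let $U$ be the set of points that are accepted. Output $(a,\hat k)$ if $U=U_{a,\hat k}$, and output $(0,0)$ otherwise.

The Kraus operator $P_U$ is a product of factors $\Pi_k$ and $1-\Pi_k$. The corresponding element of $\mathcal A$ is the indicator of $U$, or is zero if $U$ is not of the form $U_{a,\hat k}$. So $P_Ur_k\approx P_U\Pi_k\sqrt\sigma\approx0$ unless $U$ has this form and contains $k$. The probability of the outcome $U$ on $\rho_k$ is $q\|P_Ur_k\|_2^2$. This proves Item 1.

Suppose $k_0=k'_0$. In $\mathcal A$, the element $e_k-e_{k'}$ is a signed sum of indicators of sets $U_{a,\hat k}$ with $a\ne0$. For these sets, $\sum_U\|P_U\sqrt\sigma\|_2^2=\nu$. Hence $\|r_k-r_{k'}\|_2^2=O(\Delta+\nu)$. For $0\preceq\Lambda\preceq1$ we obtain
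\[
\Tr\Lambda\rho_k=q\|\sqrt\Lambda\,r_k\|_2^2\le2\Tr\Lambda\rho_{k'}+O(\Delta+\nu).
\]
Fix a label $b\ne0$, and let $\rho^{j}$ be the state of $W$ given $K_b=j$. Average over $k$ with $k_b=j$ and over $k'$ with $k'_0=k_0$. Then $k'$ is uniform in $\Omega$, so
\begin{equation}\label{eq:hockey}
\mathrm E_2(\rho^j\|\sigma)=O(\Delta+\nu).
\end{equation}

\medskip
\noindent{\bf 4. Information about a hashed key.} Given $\varphi$ and $\varphi(K_b)=\pm1$, the state of $W$ is $\sigma\pm X_\varphi$, where $X_\varphi=\frac1q\sum_j\varphi(j)(\rho^j-\sigma)$. For $j\ne j'$ we have $\E\,\varphi(j)\varphi(j')=-1/(q-1)$. Also $\sum_j(\rho^j-\sigma)=0$. Therefore
\[
\I(W:\varphi(K_b)|\varphi)\ln2\le\E_\varphi\|X_\varphi\|_\sigma^2=\frac1{q-1}\,\E_j\|\rho^j-\sigma\|_\sigma^2.
\]
The function $\gamma\mapsto\mathrm E_\gamma(\rho^j\|\sigma)$ is nonincreasing. It vanishes for $\gamma\ge q$, because $\rho^j\preceq q\sigma$. Compare the two integrals in Fact \ref{f:ht}, splitting the term $\mathrm E_\gamma(\rho^j\|\sigma)$ at $\gamma=2$. This gives
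\[
\|\rho^j-\sigma\|_\sigma^2\le4\,\D(\rho^j\|\sigma)\ln2+2(q-2)\,\mathrm E_2(\rho^j\|\sigma).
\]
Since $\E_j\D(\rho^j\|\sigma)=\I(W:K_b)$ and $q-1=63$, Item 2 follows from \eqref{eq:hockey}.
\end{proof}

\section{The shuffling lemma}\label{app:shuffle}

Appending systems and shuffling is a known way of hiding a type; see for example \cite{REC}. Here we also need the list of permutations to be short.

\begin{proof}[Proof of Lemma \ref{lem:shuffle}]
Let the alphabet of $t$ be $\{0,\dots,k\}$. Put $n'=\lceil n^{2/3}\rceil$ and $\ell=kn'$. To form $t'$, repeat each nonzero letter an independent, uniformly random number of times in $\{0,\dots,n'\}$. Fill the remaining positions with $0$.

With probability $1-o(1)$, every letter count of $t^n$ is within $n^{3/5}$ of its mean. For such $t^n$, the law of the type of the concatenation $t^nt'$ is within total variation distance $O(n^{3/5-2/3})$ of a law that does not depend on $t^n$. For large $n$, the type class of $t^nt'$ has at most $2^{n(\rS(t)+\gamma/2)}$ elements.

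Draw $J$ independent uniform permutations and apply them to any such string. By the Cauchy-Schwarz inequality, the empirical distribution of the images is within expected $\ell_1$ distance $2^{-n\gamma/4}$ of uniform on the type class. Fix $J$ permutations that do at least this well on average over the string.

The shuffled string $t''$ is then within $o(1)$ of being independent of $t^n$. The final state is $\E\big[\bigotimes_i\rho_{t_i}\otimes\bigotimes_j\sigma_{t''_j}\big]$, so it is within $o(1)$ of a product state.
\end{proof}

\end{document}
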